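\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\cnt}{\textsc{Count}}
\newcommand{\fixed}{\textsc{Fixed}}

\title{\large A Short Proof and a Correction\\
of the Counting Bound for Rollout Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy on a continuous state space can be improved by running rollouts
from the points of a grid. The {\cnt} algorithm of Dimitrakakis and
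Lagoudakis stops sampling a point once its best action is apparent, and
their main result asserts that this saves a factor $\epsilon^{-2}$ over
equal allocation, whatever the exponent $\beta>0$ in their measure
assumption. This paper gives a short analysis that adds up the cost of
the algorithm round by round. It proves the asserted bound for every
$\beta>2$. For every $\beta\le2$ the asserted bound is shown to be false,
and the same proof supplies the correction: a further factor
$\log(1/\epsilon)$ when $\beta=2$, and $\epsilon^{\beta-2}$ when $\beta<2$.
\end{abstract}

\section{Introduction}

Policy iteration can be carried out without storing a value function. One
simulates the current policy from a set of states, labels each state with
the action that did best, and takes a classifier trained on these labels
as the next policy~\cite{LP,FYG}. Simulation is the main expense, so it
matters how the simulations are divided among the states.

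Dimitrakakis and Lagoudakis~\cite{DL} studied this question on a uniform
grid in $[0,1]^d$. They assumed that the action values are H\"older
continuous with parameters $L,\alpha$, and that the two best actions are
within $t$ of each other on a set of measure less than $Mt^\beta$. Regret
$\epsilon$ then calls for a grid of about
\[
  N=L^{d/\alpha}\,[2\epsilon^{1/\alpha}]^{-d}
\]
states. Their main result \cite[Proposition~5.3]{DL} is that, with action
set $\CA$, the {\cnt} algorithm attains this regret with probability
$1-\delta$ from
\begin{equation}\label{eq:claim}
  \CO\left(N\log\frac{2|\CA|N}{\delta}\right)
\end{equation}
samples.

That statement cannot be proved for all $\beta$, because it is true only
for $\beta>2$. We prove that \eqref{eq:claim} multiplied by
\begin{equation}\label{eq:phi}
  \Phi_\beta(\epsilon)=
  \begin{cases}
    1, & \beta>2,\\
    \log(1/\epsilon), & \beta=2,\\
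    \epsilon^{\beta-2}, & 0<\beta<2,
  \end{cases}
\end{equation}
is always sufficient, and we give a counterexample to \eqref{eq:claim} for
each $\beta\le2$. The idea of the upper bound is that a state which
survives $k$ rounds has an action gap of order at most $k^{-1/2}$, up to a
logarithm. Such states make up a fraction of order $k^{-\beta/2}$ of the
grid, and \eqref{eq:phi} is the order of
$\sum_{k\le\epsilon^{-2}}k^{-\beta/2}$.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews
earlier work and Section~\ref{sec:alg} recalls the algorithm.
Sections~\ref{sec:cond}--\ref{sec:count} contain the whole proof of the
upper bound. The counterexamples, which that proof does not use, are in
Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process (MDP) with state space $\CS$, a finite
set $\CA$ of at least two actions, and discount factor $\gamma\in(0,1]$.
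We write $V^\pi(s)$ for the expected discounted return of a policy $\pi$
from $s$, and $Q^\pi(s,a)$ for the same quantity when the first action is
$a$. The \emph{gap} of a vector indexed by $\CA$ is its largest entry minus
its second largest, which is zero if the maximum is tied. The gap of
$Q^\pi(s,\cdot)$ is denoted by $\Delta^\pi(s)$. The policy $\pi$ to be
improved is fixed throughout.

\subsection{Rollout estimates}

A \emph{rollout} from $(s,a)$ is the discounted return of a simulated
trajectory of $T$ steps that starts with $a$ and then follows $\pi$.
Different rollouts are independent, and their mean is written $q(s,a)$.
As in~\cite{DL}, one \emph{sample} of a state consists of one rollout for
each action.

Let $\hQ_k(s,a)$ be the average of the first $k$ rollouts from $(s,a)$, and
let $\hD_k(s)$ be the gap of $\hQ_k(s,\cdot)$. A maximiser of
$\hQ_k(s,\cdot)$, chosen uniformly if there are several, is the
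\emph{leader} at $s$. We regard all rollouts as drawn in advance, so that
these quantities are defined for every $k$.

\section{Related work}\label{sec:related}

The algorithm and the assumptions are those of Dimitrakakis and
Lagoudakis~\cite{DL}, who report experiments in~\cite{DL2}. The stopping
rule is of the successive elimination type~\cite{EMM}. Their analysis,
which they relate to that of Auer et al.~\cite{AOS}, sorts the states into
classes with gaps near $2^{-m}$ and estimates the size and the cost of
each class. This leads to the sum
$\sum_{m\le\log_2(1/\epsilon)}2^{(2-\beta)m}$. The sum has order
$\Phi_\beta(\epsilon)$, and the error in \eqref{eq:claim} comes from
treating it as a constant. Their analysis also applies a deviation bound
for a fixed sample size to a test that is repeated in every round. We know
of no later proof or correction of the result.

Similar assumptions have since been studied for other algorithms. Perchet
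and Rigollet~\cite{PR} run successive elimination in the cells of fixed
and adaptive partitions, and bound the cumulative regret. In active
learning with two labels, Locatelli et al.~\cite{LCK}, following
Minsker~\cite{Min}, refine the partition adaptively. For
$\beta\le d/\alpha$ they classify all points of margin above $\epsilon$
from about $\epsilon^{\beta-2-d/\alpha}$ queries, so the exponent that we
obtain for $\beta<2$ is a familiar one.

The tools used below are also known. Counting undecided cells by their
volume is done in~\cite{PR,LCK}, and summing the size of the undecided
region over time is a usual way to count queries in active
learning~\cite{Han}. Applying a maximal inequality on geometric blocks of
time is classical; see Garivier and Moulines~\cite{GM} for a bandit
version. The counterexamples use a standard change of measure, as
in~\cite{KCG}. Our contribution is to combine these into a short and
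correct analysis of {\cnt}, and to determine when \eqref{eq:claim} holds.

\section{The sampling algorithm}\label{sec:alg}

Divide $[0,1]^d$ into $n$ equal cubes, called \emph{cells}, and let $S_0$
be the set of their centres. Put
\[
  \ell=\log\frac{2n|\CA|}{\delta},
  \qquad
  \theta_k=Z\sqrt{\frac{2\ell}{k}},
\]
where $Z$ bounds the range of a rollout. Algorithm~\ref{alg:count} has the
inputs, the threshold and the budget test of \cite[Algorithm~4]{DL}. That
listing leaves the output unspecified, and we return the last leader at
every state. The algorithm runs for at most $C$ rounds and takes fewer
than $C+n$ samples.

\begin{algorithm}[ht]
\caption{\cnt}\label{alg:count}
\begin{algorithmic}
\STATE \textbf{Input:} $n$, $\pi$, $C$, $T$, $\delta$
\FOR{$k=1,2,\ldots$}
  \STATE Sample each state of $S_{k-1}$ once.
  \STATE $S_k=\{s\in S_{k-1}:\hD_k(s)<\theta_k\}$
  \STATE Leave the loop if $S_k=\emptyset$ or $\sum_{j=0}^{k-1}|S_j|\ge C$.
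\ENDFOR
\STATE \textbf{return} the policy $\pi'$ that plays, in each cell, the last
leader at its centre
\end{algorithmic}
\end{algorithm}

\section{Complexity of policy improvement by counting}

\subsection{Sufficient conditions}\label{sec:cond}

\begin{assumption}[State space]\label{as:space}
$\CS=[0,1]^d$.
\end{assumption}
A compact subset of the cube is nominally allowed in~\cite{DL}, but the
count of grid states there takes the cells to lie in $\CS$. Some such
condition is needed, since Assumption~\ref{as:measure} says nothing when
$\CS$ has measure zero. If the cells merely have measure at least $v/n$ in
$\CS$, the proof below applies with $M/v$ in place of $M$.

\begin{assumption}[Bounded rewards]\label{as:bounded}
Expected rewards lie in $[0,1]$, and rollouts lie in an interval of
length $Z$.
\end{assumption}
If $\gamma<1$ and the simulated rewards are in $[0,1]$, one can take
$Z=1/(1-\gamma)$.

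\begin{assumption}[H\"older continuity]\label{as:holder}
There are $L>0$ and $\alpha\in(0,1]$ with
$|Q^\pi(s,a)-Q^\pi(x,a)|\le\frac L2\|s-x\|_\infty^\alpha$ for all $s,x,a$.
\end{assumption}

\begin{assumption}[Measure]\label{as:measure}
There are $M,\beta>0$ such that, for all $t>0$, the set
$\{x\in\CS:\Delta^\pi(x)<t\}$ has Lebesgue measure less than $Mt^\beta$.
\end{assumption}

\begin{definition}[Regret]
The regret of $\pi'$ is $\sup_x[\max_aQ^\pi(x,a)-Q^\pi(x,\pi'(x))]$.
\end{definition}
This is the quantity estimated in~\cite{DL}. Remark~\ref{rem:value}
relates it to $V^{\pi'}$.

Given $0<\epsilon\le L$, take
\begin{equation}\label{eq:n}
  n=\left\lceil\tfrac12(4L/\epsilon)^{1/\alpha}\right\rceil^d=\CO(N).
\end{equation}
By Assumption~\ref{as:holder}, $Q^\pi$ changes by at most $\epsilon/8$
between the centre of a cell and any of its points. Take $T$ so large that
$|q-Q^\pi|\le\epsilon/8$ on the finite set $S_0\times\CA$; for $\gamma<1$
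it suffices that $\gamma^T\le(1-\gamma)\epsilon/8$. The grid and the
horizon then enter the proof only through
\begin{equation}\label{eq:approx}
  |Q^\pi(x,a)-q(s,a)|\le\epsilon/4
  \qquad\text{for all $a$ and all $x$ in the cell of $s\in S_0$.}
\end{equation}

\subsection{Error bounds for states}

We use Hoeffding's inequality in its maximal form
\cite[Theorem~2 and (2.17)]{Hoe}: if $X_1,X_2,\ldots$ are independent and
centred, and each lies in an interval of length $Z$, then for $t>0$
\[
  \Pr\Big[\max_{j\le m}\,(X_1+\dots+X_j)\ge t\Big]\le e^{-2t^2/(mZ^2)}.
\]

\begin{lemma}\label{lem:dev}
For such variables and positive integers $r,C$,
\[
  \Pr\Big[\exists k\le C:\ X_1+\dots+X_{rk}\ge Z\sqrt{r\ell k}\Big]
  \le(1+\log_{3/2}C)\,e^{-4\ell/3}.
\]
\end{lemma}
\begin{proof}
Take $t=Z\sqrt{r\ell u}$ and $m=\lfloor3ru/2\rfloor$ to see that the block
$u\le k<3u/2$ contributes at most $e^{-4\ell/3}$. At most $1+\log_{3/2}C$
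such blocks cover $[1,C]$.
\end{proof}

Let $a_s$ maximise $q(s,\cdot)$, and let $G$ be the event that
\begin{equation}\label{eq:good}
  q(s,a_s)-q(s,a)<\hQ_k(s,a_s)-\hQ_k(s,a)+\theta_k
\end{equation}
for all $s\in S_0$, $a\ne a_s$ and $k\le C$. The lemma with $r=2$ and a
union bound over the fewer than $n|\CA|=\delta e^\ell/2$ pairs $(s,a)$ give
\begin{equation}\label{eq:fail}
  1-\Pr[G]\le\tfrac{\delta}{2}\,(1+\log_{3/2}C)\,e^{-\ell/3}.
\end{equation}

\subsection{The {\cnt} algorithm}\label{sec:count}

Let $K=\lceil8Z^2\ell/\epsilon^2\rceil$, the first round with
$\theta_K\le\epsilon/2$. Choose the budget
\begin{equation}\label{eq:budget}
  C=\lceil n(1+\ell I)\rceil,
  \qquad
  I=\int_0^{8Z^2/\epsilon^2}\min\big\{1,\,M(18Z^2/u)^{\beta/2}\big\}\,du
   =\CO(\Phi_\beta(\epsilon)).
\end{equation}
Since $I\le8Z^2/\epsilon^2$ and $2L/\epsilon\le n\le e^\ell$, we have
$\log C=\CO(\ell)$, and $\ell\to\infty$ as $\epsilon\to0$. Hence
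\eqref{eq:fail} is at most $\delta$ once $\epsilon$ is below a threshold
$\epsilon_0$ that depends only on $L$ and $Z$. From now on suppose that
$G$ holds.

\paragraph{Few states survive round $k$.}
Let $k<K$ be a round that is executed, and let $s\in S_k$. The gap of
$q(s,\cdot)$ is less than $2\theta_k$, for otherwise \eqref{eq:good} would
give $\hD_k(s)>\theta_k$. By \eqref{eq:approx},
$\Delta^\pi<2\theta_k+\epsilon/2<3\theta_k$ on the whole cell of $s$. Each
cell has volume $1/n$, so Assumption~\ref{as:measure} gives
\begin{equation}\label{eq:pool}
  |S_k|\le n\min\big\{1,\,M(18Z^2\ell/k)^{\beta/2}\big\}.
\end{equation}

\paragraph{The budget lasts for $K$ rounds.}
The right side of \eqref{eq:pool} is non-increasing in $k$. Comparing its
sum with an integral, we get
\[
  \sum_{j=0}^{k}|S_j|\le n+n\ell I\le C
  \qquad\text{for every executed round $k<K$.}
\]
If $S_k\ne\emptyset$, this implies $\sum_{j<k}|S_j|<C$, and the algorithm
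continues. So every state is either removed or sampled at least $K$ times.

\paragraph{Every leader is good enough.}
Suppose that $s$ ends with $k$ samples and a leader $a\ne a_s$. Then
\eqref{eq:good} gives
\[
  0\le q(s,a_s)-q(s,a)<\theta_k-\hD_k(s).
\]
Thus $s$ was not removed, so $k\ge K$ and
$q(s,a_s)-q(s,a)<\epsilon/2$. Every leader is therefore within
$\epsilon/2$ of optimal for $q$. By \eqref{eq:approx} it is within
$\epsilon$ of optimal for $Q^\pi$ throughout its cell. We have proved the
following.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:space}--\ref{as:measure} hold, and let
$\delta\in(0,1)$ and $0<\epsilon\le\epsilon_0(L,Z)$. With $n$, $T$ and $C$
chosen as above, {\cnt} has regret at most $\epsilon$ with probability at
least $1-\delta$, and it always takes fewer than
\[
  C+n=\CO\left(\Phi_\beta(\epsilon)\,N\log\frac{2|\CA|N}{\delta}\right),
  \qquad N=L^{d/\alpha}[2\epsilon^{1/\alpha}]^{-d},
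\]
samples. The implied constant depends only on $d,\alpha,\beta,M,Z$. For
$\beta>2$ this is the bound \eqref{eq:claim}.
\end{proposition}

\begin{remark}\label{rem:value}
In~\cite{DL}, $\pi'$ is called $\epsilon$-improved if
$D=\sup_x[\max_aQ^\pi(x,a)-V^{\pi'}(x)]$ is at most $\epsilon$. If $x'$ is
the successor of $x$ under $\pi'$, then
\[
  Q^\pi(x,\pi'(x))-V^{\pi'}(x)=\gamma\,\E[V^\pi(x')-V^{\pi'}(x')]\le\gamma D.
\]
So regret $\epsilon$ implies $D\le\epsilon+\gamma D$. For $\gamma<1$, a run
at accuracy $(1-\gamma)\epsilon$ therefore yields an $\epsilon$-improved
policy, with the same order of cost in $\epsilon$ and $\delta$.
\end{remark}

\subsection{Lower bounds for $\beta\le2$}\label{sec:lower}

Given $f:[0,1]\to[-\frac14,\frac14]$, define an MDP on $[0,1]$ with
$\gamma<1$ and two actions, in which every transition leads to the state
$0$. Action $a_0$ pays exactly $\frac12$. Action $a_1$ pays a coin toss in
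$\{0,1\}$ with mean $\frac12+f(s)$. Under any policy the two action values
are $b$ and $b+f(s)$ for a constant $b$, so the gap is $|f|$. Let
$\pi\equiv a_0$. A rollout then reveals at most one coin, and
$Z=1$.\footnote{All our examples have $f(0)\le0$, so that
$V^{\pi'}(0)\le V^\pi(0)$ and the quantity $D$ of Remark~\ref{rem:value} is
at least the regret. The lower bounds thus apply to $\epsilon$-improvement
as well.}

\begin{lemma}\label{lem:coins}
Let $f,f'$ differ by at most $h$ everywhere. If a procedure tosses at most
$k$ coins at states where they differ, then the probability of any event
that it determines differs by at most $2h\sqrt k$ between the two MDPs.
\end{lemma}
\begin{proof}
Coins with means $p,p'\in[\frac14,\frac34]$ and $|p-p'|\le h$ have relative
entropy at most $(p-p')^2/(p'(1-p'))\le8h^2$. By the chain rule, the two
laws of the observations have relative entropy at most $8kh^2$. Pinsker's
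inequality bounds their total variation distance by $\sqrt{8kh^2/2}$.
\end{proof}

First take $f_\pm(s)=(s-\frac12)/4\pm2\epsilon$ with $\epsilon\le1/16$.
Both MDPs satisfy the assumptions with $d=\alpha=\beta=L=1$ and $M=9$.
Regret at most $\epsilon$ forces $\pi'(\frac12)=a_1$ for $f_+$ and
$\pi'(\frac12)=a_0$ for $f_-$. If $k$ samples achieve this with probability
$1-\delta$ in both, the lemma gives $1-2\delta\le8\epsilon\sqrt k$. This
rules out \eqref{eq:claim} however the samples are allocated.

\begin{proposition}\label{prop:any}
Fix $\delta<\frac12$ and let $\epsilon\le1/16$. Any algorithm that has
regret at most $\epsilon$ with probability $1-\delta$ on all MDPs with
$d=\alpha=\beta=L=Z=1$ and $M=9$ needs at least
$(1-2\delta)^2/(64\epsilon^2)$ samples in the worst case. For these
parameters \eqref{eq:claim} is $\CO(\epsilon^{-1}\log(1/\epsilon))$.
\end{proposition}

For {\cnt} we can treat every $\beta\in(0,2]$, with an MDP that does not
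depend on $\epsilon$. Let $f(s)=\frac\beta8s^{1/\beta}$ and
$\alpha=\min\{1,1/\beta\}$. Then $|f(s)-f(x)|\le\frac14|s-x|^\alpha$, and
the assumptions hold with $L=1$ and $M=2(8/\beta)^\beta$. Fix
$\delta\le\frac18$ and let $\epsilon\to0$ with
$n=\Theta(N)=\Theta(\epsilon^{-1/\alpha})$, so that
$\ell=\Theta(\log(1/\epsilon))$. Suppose that the budget gives regret at
most $\epsilon$ with probability $1-\delta$.

We first show that many rounds are needed. Let $s_*$ be the smallest grid
state with $f(s_*)>\epsilon$. Then $f(s_*)\le\epsilon+n^{-\alpha}/4$, so
\[
  k=\lfloor(16f(s_*))^{-2}\rfloor=\Theta(\epsilon^{-2}).
\]
Let $H_i$ be the event that {\cnt} halts within $k$ rounds with
$\pi'(s_*)=a_i$. By hypothesis $\Pr[H_0]\le\delta$. Let $\Pr'$ be the law
obtained by changing the sign of $f$ at $s_*$ alone. Reversing all coins at
$s_*$ preserves every empirical gap and exchanges the roles of the two
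actions there, so $\Pr'[H_1]=\Pr[H_0]$. Lemma~\ref{lem:coins} with
$h=2f(s_*)$ gives $\Pr[H_1]\le\delta+\frac14$. Hence {\cnt} runs for more
than $k$ rounds with probability at least $\frac34-2\delta\ge\frac12$.

Next we show that these rounds are expensive. Apply Lemma~\ref{lem:dev}
with $r=1$ to the centred coins at each grid state and to their negatives.
Except with probability $2n(1+\log_{3/2}k)e^{-4\ell/3}=o(1)$,
\[
  \hD_j(s)<f(s)+\theta_j/\sqrt2\qquad\text{for all $s\in S_0$ and $j\le k$.}
\]
A grid state $s\le\theta_j^\beta$ has $f(s)\le\theta_j/4$. Since
$\frac14+\frac1{\sqrt2}<1$ and the thresholds decrease, it survives rounds
$1,\dots,j$. For $2\ell\le j<k$ we have $\theta_j\le1$ and
$n\theta_j^\beta=\Omega(\epsilon^{\beta-1/\alpha}\ell^{\beta/2})\to\infty$,
so there are at least $n\theta_j^\beta/2$ such states. With probability at
least $\frac12-o(1)$, the number of samples is therefore at least
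\[
  \frac n2\sum_{2\ell\le j<k}(2\ell/j)^{\beta/2}
  =\Omega\big(\Phi_\beta(\epsilon)\,n\,\ell^{\beta/2}\big).
\]
The ratio of this to $n\ell$ tends to infinity for each $\beta\le2$, which
gives our last result.

\begin{proposition}\label{prop:lower}
For every $\beta\in(0,2]$ there is an MDP satisfying
Assumptions~\ref{as:space}--\ref{as:measure} with the following property.
For fixed $\delta\le\frac18$ and a grid of $\Theta(N)$ states, {\cnt} needs
$\Omega(\Phi_\beta(\epsilon)\,N(\log N)^{\beta/2})$ samples to have regret
at most $\epsilon$ with probability $1-\delta$. In particular
\eqref{eq:claim} fails.
\end{proposition}

Keeping $\pi(s)$ at undecided states, as the equal allocation scheme
{\fixed} of~\cite{DL} does, would not help here, because $a_0$ is never
better than $a_1$.

\section{Discussion}

The cost of {\cnt} follows from one estimate, the bound \eqref{eq:pool} on
the number of states that survive a round. Summing over rounds makes it
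unnecessary to classify states by their gaps or to find a sample size for
each class. Truncation of the rollouts is absorbed into
\eqref{eq:approx}, so no separate result on horizons is required. The only
outside result in the upper bound is Hoeffding's inequality.

Equal allocation spends $nK$ samples to give every state $K$ rounds.
Relative to this, {\cnt} saves a factor of order $\epsilon^{-2}$ when
$\beta>2$, as asserted in~\cite{DL}. The guaranteed saving is
$\epsilon^{-2}/\log(1/\epsilon)$ when $\beta=2$ and $\epsilon^{-\beta}$
when $\beta<2$.

Two limitations remain. On the examples of Proposition~\ref{prop:lower},
our upper and lower bounds agree in order at $\beta=2$, but they differ by
a factor $(\log N)^{1-\beta/2}$ for $\beta<2$. Also, the budget
\eqref{eq:budget} depends on $M$ and $\beta$. When these are unknown, one
can replace the budget test by a limit of $K$ rounds. The same proof, with
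$k\le K$ in the definition of $G$, then bounds both the regret and the
number of samples with probability $1-\delta$.

\end{document}
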